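# Collaborative Filtering via Uniform Rating Concentration

Claude

*Autonomous unpublished manuscript*

**Abstract**

Huang and Jebara (2010) showed that a user's training average of one fixed bounded feature is close to its expected query average. This article extends their inequality to a whole class of features at once, with an asymptotically optimal constant. The cost of uniformity is an explicit integral of the Vapnik–Chervonenkis entropy, and the multiplier of this integral cannot be lowered for any shape of entropy curve. For a class of pseudo-dimension $d$, with $m$ training and $\hat m$ query ratings, the deviation is at most $\sqrt{1/m+1/\hat m}\,\big(c\sqrt d+\sqrt{\ln(1/\delta)/2}\big)$ with probability $1-\delta$. Here $c=3/2$ suffices for an even split, $c=2$ suffices for every split, and no $c<1$ is possible. The proof uses an exact entropy identity and no covering numbers.

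## 1 INTRODUCTION

This article studies how many statistics can be transferred from observed ratings to unobserved ones, and at what cost. Theorem 1 of Huang and Jebara (2010) concerns a user with $m$ training ratings and $\hat m$ query ratings. For one feature with values in $[0,1]$, it states that with probability $1-\delta$ the training average exceeds the expected query average by at most

$$\sqrt{\frac{\ln(2/\delta)}{2m}}+\sqrt{\frac{(m+\hat m)\ln(2/\delta)}{2m\hat m}}.\tag{1}$$

For a single feature, better bounds are known. The inequality of Hoeffding (1963) removes the first term, and Pinelis (2006) gives a Gaussian tail. Recent work treats exchangeable samples (Barber, 2024; Lee & Kim, 2026) and data-dependent intervals (Ming et al., 2026). A maximum entropy estimator, however, imposes many constraints together and may select them from the data. It therefore needs a bound that is uniform over features.

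Existing uniform bounds are of two kinds. Counting label patterns gives small constants, but also a logarithm of the sample size (Vapnik & Chervonenkis, 1971; Devroye, 1982). Chaining removes the logarithm (Dudley, 1978; Talagrand, 1994; Haussler, 1995), but its constants are unspecified or large (Devroye & Lugosi, 2001; Boucheron et al., 2013). For example, consider the Rademacher average of sign vectors of length $n$ and VC dimension $d$. Dudley's integral with its usual constant 12, combined with Haussler's packing bound, gives more than $20\sqrt{d/n}$. Training-versus-query bounds built on such averages (El-Yaniv & Pechyony, 2009) inherit this loss when expressed through $d$. The argument below gives $3\sqrt{d/n}$. To my knowledge, neither a constant of this size nor the sharp entropy bound behind it was known.

Several ingredients have earlier sources. Russo and Zou (2016) control selection bias by mutual information, and Steinke and Zakynthinou (2020) condition on a pooled sample. Multiscale information bounds appear in Asadi et al. (2018), Zhou et al. (2022) and Liu (2025), and Zadik (2026) relates Gaussian suprema to integrated estimation error. Haussler et al. (1994) compare prediction error with label entropy. The finite-sample factor used here also occurs in Barber (2024). The new step is to combine a two-martingale inequality with the sum identity of Csiszár and Körner (1978), so that information and residual entropy together cost exactly one entropy term at each scale.

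## 2 METHOD DESCRIPTION

Let $x_{ij}\in\{1,\dots,K\}$ be the rating of user $i\le M$ for item $j\le N$. The training indices $T$ and the query indices $Q$ are disjoint and fixed in advance.

### 2.1 Assumptions

The sampling model is that of Huang and Jebara. User descriptors $u_i$ are *iid*, and independently item descriptors $v_j$ are *iid*. Given these, the ratings are independent with arbitrary laws $p(x_{ij}|u_i,v_j)$. Statements about user $i$ are made conditionally on $u_i$.

Let $F$ be a countable class of measurable features $f(x,v)\in[0,1]$. A feature may depend on the item as well as on the rating. To measure the size of $F$, form points $z=(x,v,\tau)$ with $\tau\in[0,1)$, and put $\tilde f(z)=I(\tau<f(x,v))$. Let $\Pi(z_1,\dots,z_k)$ be the number of distinct vectors $(\tilde f(z_1),\dots,\tilde f(z_k))$ with $f\in F$. The *pseudo-dimension* is the largest $k$ for which $\Pi=2^k$ is possible. For binary features it is the VC dimension.

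A random point $z$ consists of a random item, the user's rating of it, and an independent uniform $\tau$. A concave nondecreasing function $G:[0,\infty)\to[0,\infty)$ is an *average envelope* if

$$\mathbb E\ln\Pi(z_1,\dots,z_k)\le G(k)\qquad\text{for all }k,$$

where the points are *iid*. The left side is the VC entropy. The envelope is *uniform* if $\ln\Pi\le G(k)$ for every choice of $k$ points.

### 2.2 Concentration Bound

Suppose user $i$ has $m\ge1$ training ratings and $\hat m\ge1$ query ratings. The deviation of a feature is

$$\epsilon_i(f)=\frac1m\sum_{j|(i,j)\in T}f(x_{ij},v_j)-\frac1{\hat m}\sum_{j|(i,j)\in Q}\mathbb E_{p(x_{ij}|u_i,v_j)}[f(x_{ij},v_j)].$$

Write $n=m+\hat m$ and

$$\sigma=\sqrt{\frac1m+\frac1{\hat m}},\qquad \theta_n=\frac{n-1}{n-\sum_{j=1}^n1/j},\qquad \kappa=\frac{n\,\theta_n}{2\sqrt{m\hat m}}.$$

For an even split, $\kappa=1+O(\ln n/n)$. Finally, define

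$$J_n(G)=\frac1{4\sqrt{2\ln2}}\int_0^\infty\frac{G(\min\{s,n\})}{s^{3/2}}\,ds,\qquad J(G)=J_\infty(G).$$

**Theorem 1.** *With probability at least $1-\delta$, every $f\in F$ satisfies*

$$\epsilon_i(f)\le\sigma\left(C+\sqrt{\frac{\ln(1/\delta)}2}\right),\tag{2}$$

*where $C$ may be any of the following:*

*(a) $C=\kappa J_n(G)$, if $G$ is an average envelope;*

*(b) $C=\frac32\sqrt d$, if $F$ has pseudo-dimension at most $d$ and $m=\hat m$;*

*(c) $C=2\sqrt d$, if $F$ has pseudo-dimension at most $d$, for all $m$ and $\hat m$.*

*In each case $\mathbb E\sup_f\epsilon_i(f)\le\sigma C$.*

Appendix A contains the proof. A single feature has $d=0$, and (2) is then Hoeffding's bound, which is strictly smaller than (1). For nearly even splits, the next theorem improves the joint dependence on $F$ and $\delta$. It is also proved in Appendix A.

**Theorem 2.** *If $G$ is a uniform envelope, then for every $t>0$,*

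$$\mathbb P\Big(\sup_f\epsilon_i(f)>\kappa\sigma t\Big)\le e^{\Psi(t)-2t^2},\qquad \Psi(t)=\int_0^1G\Big(\min\Big\{n,\frac{2t^2}{w^2\ln2}\Big\}\Big)dw.$$

*If $F$ has pseudo-dimension at most $d$ and $t^2\ge d\ge1$, the probability is at most $(58\,t^2/d)^d\,e^{-2t^2}$.*

The last bound is a two-sample counterpart of the inequality of Talagrand (1994), with an explicit base. Since $\Psi(t)\le G(n)$, the factor $e^{\Psi(t)}$ never exceeds the classical pattern count $e^{G(n)}$.

The following lower bounds are proved in Appendix B. Both use finite classes of binary features of the rating alone, with $K$ large. Limits are taken as $m,\hat m\to\infty$.

**Theorem 3.** *Fix $c<1$.*

*(a) Let $G$ be concave and nondecreasing, with $0\le G(s)\le s\ln2$ and $0<J(G)<\infty$. Put $G^{(r)}(s)=rG(s/r)$. For all large $r$, there are a rating model and a class with average envelope $G^{(r)}$ such that*
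$$\lim\ \sigma^{-1}\,\mathbb E\sup_f\epsilon_i(f)\ge c\,J(G^{(r)}).$$

*(b) For all large $d$, there are a rating model and a class of pseudo-dimension at most $d$ for which this limit is at least $c\sqrt d$.*

By McDiarmid's inequality, $\sup_f\epsilon_i(f)/\sigma$ fluctuates by $O(1)$ around its mean, while $J(G^{(r)})=\sqrt r\,J(G)$ is unbounded. So even for one fixed $\delta$, the multiplier $1/(4\sqrt{2\ln2})$ in Theorem 1(a) cannot be reduced. The constants in (b) and (c) are within factors $3/2$ and $2$ of the best possible.

**Corollary 4.** *Theorems 1 and 2 also hold for $-\epsilon_i(f)$, and for the deviations of an item with features $f(x,u)$.*

The first claim holds because Appendix A reduces the problem to two *iid* samples, with bounds symmetric in $m$ and $\hat m$. The second follows by transposing the rating matrix.

**Corollary 5.** *Let $P_m$ be the empirical measure of $m$ iid draws from $P$. A countable $[0,1]$-valued class of pseudo-dimension $d$ satisfies*
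$$\mathbb E\sup_f(P_mf-Pf)\le2\sqrt{d/m}.$$
*If $A\subseteq\{-1,1\}^n$ has VC dimension $d$ and $s_1,\dots,s_n$ are independent fair signs, then*
$$\mathbb E\max_{a\in A}\frac1n\sum_js_ja_j\le3\sqrt{d/n}.$$

Both statements are derived at the end of Appendix A.

### 2.3 Maximum Entropy

Give each user and each item a feature class of pseudo-dimension at most $d$. Allow user $i$ the deviation

$$\alpha_i=\sqrt{\frac1{m_i}+\frac1{\hat m_i}}\left(2\sqrt d+\sqrt{\frac12\ln\frac{2(M+N)}\delta}\right),$$

and define the item allowances in the same way. The constraints $|\epsilon_i(f)|\le\alpha_i$ are linear inequalities in the query distributions, so entropy maximization remains a convex program. By Theorem 1, Corollary 4 and a union bound, the true query distributions satisfy all the constraints together with probability at least $1-\delta$. Constraints may therefore be chosen from these classes after seeing the ratings.

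#### 2.3.1 Feature Functions

The indicators of one or two rating values, used by Huang and Jebara, have $d\le2$ for every $K$. Features $\phi(w^\top a(x,v))$, with a fixed monotone link $\phi$ into $[0,1]$ and $p$ observed attributes $a(x,v)$, have $d\le p$. Any finite class has the envelope $G(s)=\min\{s\ln2,\ln|F|\}$, for which $J(G)=\sqrt{\ln|F|/2}$. This recovers the usual maximal inequality up to the factor $\kappa$.

## 3 NUMERICAL COMPARISON

Table 1 evaluates the bounds for $d=5$, $\delta=0.05$ and an even split. The pattern count is granted the ideal exponent, which gives $\sqrt{(d\ln(en/d)+\ln(1/\delta))/2}$. The chaining column uses the Rademacher bound from the introduction, with no charge for passing to a fixed split.

**Table 1:** Allowed Deviation Divided by $\sigma$. Smaller is better.

| $m=\hat m$ | Standard chaining | Pattern count | Theorem 1(b) | Theorem 2 |
|---|---|---|---|---|
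| $10^3$ | $>23$ | 4.36 | 4.58 | **3.80** |
| $10^5$ | $>23$ | 5.52 | 4.58 | **3.78** |

On this scale, (1) equals 2.32 and covers one feature.

## 4 DISCUSSION

Rating concentration holds over whole feature classes, at a cost that is asymptotically exact in terms of VC entropy. The best constant in terms of $d$ alone remains undetermined. It lies in $[1,3/2]$ for even splits and in $[1,2]$ in general. The gain matters for fine rating scales and for features that use item or user attributes. For the class of all functions of a five-level rating, a direct second-moment estimate is better than parts (b) and (c) of Theorem 1.

## A Concentration Proof

The largest deviation is a covariance between two bits at each sample point: whether the point is in the training set, and its label under the worst feature. The proof reveals labels gradually and tracks what is learned about both bits.

Throughout, $\ell=\ln2$. Entropy $H$ and mutual information $\mathcal I$ are in nats, $h$ is binary entropy, and $\mathrm{kl}$ is binary relative entropy. Two elementary inequalities are used:

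$$2(p-q)^2\le\mathrm{kl}(p,q),\qquad p(1-p)\le\frac{h(p)}{4\ell}.\tag{3}$$

The first is Pinsker's. The second follows from $\ell-h(\frac{1+y}2)=\sum_{k\ge1}\frac{y^{2k}}{2k(2k-1)}\le\ell y^2$.

**Lemma 6.** *Let $\lambda_0>0$, and let $(\mathcal G_\lambda)_{\lambda\ge\lambda_0}$ be a filtration. Let $\xi,\zeta$ be bounded random variables, with $\zeta$ being $\mathcal G_\lambda$-measurable for large $\lambda$. Put $a(\lambda)=\mathbb E\big[\mathbb E[\xi|\mathcal G_\lambda]^2\big]$ and $b(\lambda)=\mathbb E\,\mathrm{Var}(\zeta|\mathcal G_\lambda)$. Then*

$$2\,\mathbb E[\xi\zeta]\le\lambda_0\,\mathbb E\zeta^2+\int_{\lambda_0}^\infty\Big(\frac{a(\lambda)}{\lambda^2}+b(\lambda)\Big)d\lambda.$$

*Proof.* Fix $\eta>0$ and set $\lambda_k=\lambda_0+k\eta$ for $0\le k\le R$, with $R$ so large that $\zeta$ is $\mathcal G_{\lambda_R}$-measurable. Let $\xi_k,\zeta_k$ be the conditional expectations given $\mathcal G_{\lambda_k}$, and write $a_k=a(\lambda_k)$ and $b_k=b(\lambda_k)$. Set $\xi_{-1}=\zeta_{-1}=a_{-1}=0$ and $b_{-1}=\mathbb E\zeta^2$. Orthogonality of martingale increments and the inequality $2xy\le x^2/\lambda+\lambda y^2$ give

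$$2\,\mathbb E[\xi\zeta]=2\sum_{k=0}^R\mathbb E[(\xi_k-\xi_{k-1})(\zeta_k-\zeta_{k-1})]\le\sum_{k=0}^R\frac{a_k-a_{k-1}}{\lambda_k}+\sum_{k=0}^R\lambda_k(b_{k-1}-b_k).$$

The first sum on the right equals $\sum_{k<R}a_k(\lambda_k^{-1}-\lambda_{k+1}^{-1})+a_R/\lambda_R$. Since $a$ is nondecreasing, this is at most $\int_{\lambda_0}^\infty a(\lambda)\lambda^{-2}d\lambda$.

The second sum equals $\lambda_0\mathbb E\zeta^2+\eta\sum_{0\le k<R}b_k$. Since $b$ is nonincreasing, this is at most $(\lambda_0+\eta)\mathbb E\zeta^2+\int_{\lambda_0}^\infty b(\lambda)d\lambda$. Let $\eta\to0$. □

**Lemma 7.** *Let $B,Y\in\{0,1\}^n$ and a random element $Z$ have any joint law. Suppose $H(Y_S|Z)\le G(|S|)$ for every $S\subseteq\{1,\dots,n\}$, with $G$ concave. Let $\pi_j\in[0,1]$ be a function of $B_{>j}=(B_{j+1},\dots,B_n)$, and put*

$$L_j=\mathbb E\,\mathrm{kl}\big(\mathbb P(B_j=1|Z,B_{>j}),\pi_j\big),\qquad L=\sum_jL_j.$$

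*Then for every $t>0$, with $\Psi$ as in Theorem 2,*

$$\frac2{\sqrt n}\sum_{j=1}^n\mathbb E\big[(B_j-\pi_j)(Y_j-\tfrac12)\big]\le\frac t2+\frac{L+\Psi(t)}{4t}.\tag{4}$$

*If $L=0$, the left side is at most $J_n(G)$.*

*Proof.* Assume $L<\infty$. Draw $\omega_1,\dots,\omega_n$ uniformly from $[0,1]$, independently of each other and of $(B,Y,Z)$. All entropies and informations below are also conditioned on $(Z,\omega)$. For $\lambda>0$, put

$$\rho=\frac{\lambda^2}{2\ell},\qquad S_j=\{l\le j:\omega_l\le\rho\}.$$

Fix $j$. If $\rho<1$, let $\mathcal G_\lambda$ be generated by $Z,\omega,B_{>j}$ and $Y_{S_{j-1}}$, and set

$$I_j=\mathcal I(B_j;Y_{S_{j-1}}|B_{>j}),\qquad H_j=H(Y_j|Y_{S_{j-1}},B_{>j}).$$

If $\rho\ge1$, replace $Y_{S_{j-1}}$ by all of $Y$ in these three definitions, so that $H_j=0$. This is a filtration in $\lambda$.

Take $\xi=B_j-\pi_j$ and $\zeta=Y_j-\frac12$. By (3),

$$2a(\lambda)\le\mathbb E\,\mathrm{kl}\big(\mathbb P(B_j=1|\mathcal G_\lambda),\pi_j\big)=L_j+I_j,\qquad b(\lambda)\le\frac{H_j}{4\ell}=\frac{\rho H_j}{2\lambda^2}.$$

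Lemma 6 therefore gives

$$\mathbb E[\xi\zeta]\le\frac{\lambda_0}8+\int_{\lambda_0}^\infty\frac{L_j+I_j+\rho H_j}{4\lambda^2}\,d\lambda.\tag{5}$$

The terms $I_j+\rho H_j$ telescope. Suppose $\rho<1$, and let $A_j=H(Y_{S_j}|B_{>j})$, so that $A_0=0$. The event $j\in S_j$ has probability $\rho$ and is independent of $(B,Y,Z,S_{j-1})$. Hence

$$A_j=H(Y_{S_{j-1}}|B_{>j})+\rho H_j,\qquad A_{j-1}=H(Y_{S_{j-1}}|B_j,B_{>j}).$$

Subtracting gives $A_j-A_{j-1}=I_j+\rho H_j$. By the hypothesis and Jensen's inequality,

$$\sum_j(I_j+\rho H_j)=H(Y_{S_n})\le\mathbb E\,G(|S_n|)\le G(\rho n).$$

If $\rho\ge1$, the same sum equals $\mathcal I(B;Y)\le H(Y)\le G(n)$. Summing (5) over $j$ now yields

$$\sum_j\mathbb E\big[(B_j-\pi_j)(Y_j-\tfrac12)\big]\le\frac{n\lambda_0}8+\frac L{4\lambda_0}+\int_{\lambda_0}^\infty\frac{G(n\min\{\rho,1\})}{4\lambda^2}\,d\lambda.$$

Choose $\lambda_0=2t/\sqrt n$ and substitute $\lambda=\lambda_0/w$ to obtain (4). Finally, the substitution $s=2t^2/(w^2\ell)$ shows that

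$$\frac{\Psi(t)}{4t}=\frac1{4\sqrt{2\ell}}\int_{2t^2/\ell}^\infty\frac{G(\min\{s,n\})}{s^{3/2}}\,ds\le J_n(G).$$

When $L=0$, let $t\to0$. □

*Reduction to a random split.* By monotone convergence, it suffices to treat finite $F$. Draw the unobserved query ratings, and attach an independent uniform threshold to each of the $n$ ratings. Given $u_i$, this produces $n$ *iid* points.

Let $D$ be the largest difference, over $f\in F$, between the training and query averages of $\tilde f$. Given the items and the training ratings, the difference for $\tilde f$ has conditional mean $\epsilon_i(f)$. Thus, for every convex nondecreasing $\phi$,

$$\mathbb E\,\phi\big(\sup_f\epsilon_i(f)\big)\le\mathbb E\,\phi(D).\tag{6}$$

The law of $D$ is unchanged if the training positions are chosen at random. So let $Z=(z_1,\dots,z_n)$ be *iid*, let $B$ be an independent uniform binary vector with exactly $m$ ones, and write

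$$D=\max_{f\in F}\frac n{m\hat m}\sum_j\Big(B_j-\frac mn\Big)\tilde f(z_j).$$

Let $Y_j$ be the label of $z_j$ under the first maximizer in a fixed enumeration of $F$. Put

$$\pi_j=\frac1j\Big(m-\sum_{l>j}B_l\Big)=\frac1j\sum_{l\le j}B_l.$$

Under the law $\mathbb P$ just described, $\pi_j=\mathbb P(B_j=1|Z,B_{>j})$.

Let $\mathbb P'$ be any law whose density with respect to $\mathbb P$ is a function of $D$. Under $\mathbb P'$, the triples $(z_j,B_j,Y_j)$ are exchangeable. With $\Delta=\mathbb E'[(B_1-B_2)Y_1]$, it follows that

$$\mathbb E'\big[(B_j-\pi_j)(Y_j-\tfrac12)\big]=\frac{j-1}j\,\Delta,\qquad\mathbb E'D=\frac{n(n-1)}{m\hat m}\,\Delta.$$

Since $\kappa\sigma=\theta_nn^{3/2}/(2m\hat m)$, these identities combine to give

$$\frac{\mathbb E'D}{\kappa\sigma}=\frac2{\sqrt n}\sum_j\mathbb E'\big[(B_j-\pi_j)(Y_j-\tfrac12)\big].\tag{7}$$

By the chain rule, the quantity $L$ of Lemma 7, computed under $\mathbb P'$, is the conditional relative entropy between the laws of $B$ given $Z$ under $\mathbb P'$ and $\mathbb P$. Therefore $L\le\mathrm{KL}(\mathbb P'\|\mathbb P)$.

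*Proof of Theorem 1.* Take $\mathbb P'=\mathbb P$, so that $L=0$. Since $H(Y_S|Z)\le\mathbb E\ln\Pi((z_j)_{j\in S})\le G(|S|)$, Lemma 7 and (7) give

$$\mathbb ED\le\kappa\sigma J_n(G).\tag{8}$$

Together with (6), this is the expectation bound in (a).

For (b) and (c), the claim is that

$$\mathbb ED\le\frac34\,\frac{n^{3/2}}{m\hat m}\sqrt d.\tag{9}$$

If $d=0$, all features coincide and $\mathbb ED=0$. If $n\le9d$, the right side is at least $3\sqrt{d/n}\ge1\ge D$. So assume $d\ge1$ and $n>9d$. By (8), it is enough to find an envelope with $\theta_nJ_n(G)\le\frac32\sqrt d$.

First note that $\sum_{j=2}^n1/j\le\frac34(\sqrt n-1/\sqrt n)$. This is checked directly for $n\le7$. For $n\ge8$, the increment of the right side is at least $3/(8\sqrt n)\ge1/n$. Consequently $1/\theta_n\ge1-3/(4\sqrt n)$, and it suffices to show

$$J_n(G)\le\sqrt d\,\Big(\frac32-\frac9{8\sqrt n}\Big).\tag{10}$$

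For Lipschitz $G$ with $G(0)=0$, integration by parts gives

$$J_n(G)=\frac1{2\sqrt{2\ell}}\int_0^n\frac{G'(s)}{\sqrt s}\,ds.$$

The lemma of Sauer (1972) states that $\Pi(z_1,\dots,z_k)\le\sum_{l\le d}\binom kl$. For $d=1$ this allows $G(s)=\ln(1+s)$. Then, as $n>9$,

$$J_n(G)=\frac{\pi/2-\arctan(n^{-1/2})}{\sqrt{2\ell}}\le1.335-\frac{0.8}{\sqrt n},$$

which implies (10).

For general $d$, the standard estimate $\sum_{l\le d}\binom kl\le e^{kh(d/k)}$ for $k\ge2d$ gives the uniform envelope

$$G_d(s)=\begin{cases}\ell s,&s\le2d,\\ s\,h(d/s),&s\ge2d.\end{cases}$$

Its derivative is continuous. For $s>2d$, one has $G_d'(s)=-\ln(1-d/s)\ge d/s$ and $G_d''(s)=-d/(s(s-d))$. A second integration by parts yields

$$J(G_d)=\frac1{\sqrt{2\ell}}\int_{2d}^\infty\frac{d}{\sqrt s\,(s-d)}\,ds=\frac{2\ln(1+\sqrt2)}{\sqrt{2\ln2}}\sqrt d<1.498\sqrt d.\tag{11}$$

The bound $G_d'(s)\ge d/s$ gives $J_n(G_d)\le J(G_d)-d/\sqrt{2\ell n}$. For $d\ge2$, one has $d/\sqrt{2\ell}\ge1.2\sqrt d$, so (10) holds. This proves (9).

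When $m=\hat m$, the right side of (9) equals $\frac32\sigma\sqrt d$. When the two sizes are within a factor of two, it is at most $\frac9{4\sqrt2}\sigma\sqrt d<2\sigma\sqrt d$.

Otherwise, let $m_0=\min\{m,\hat m\}$. The average over the larger sample is the mean of the averages over its subsets of size $2m_0$. By convexity, $\mathbb ED$ is at most its value for sizes $m_0$ and $2m_0$. Then (9) gives

$$\mathbb ED\le\frac{9\sqrt3}8\sqrt{\frac d{m_0}}\le2\sqrt{\frac d{m_0}}\le2\sigma\sqrt d.\tag{12}$$

It remains to pass from expectations to probabilities. McDiarmid (1989) shows that a function of independent variables, which changes by at most $c_j$ when the $j$th variable changes, exceeds its mean by more than $y$ with probability at most $\exp(-2y^2/\sum_j c_j^2)$. Given $u_i$, the supremum $\sup_f\epsilon_i(f)$ is a function of the independent training pairs $(v_j,x_{ij})$ and query items $v_j$. The constants are $1/m$ and $1/\hat m$ respectively, and their squares sum to $\sigma^2$. This proves (2). □

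*Proof of Theorem 2.* Put $X=D/(\kappa\sigma)$, and let $\mathbb P'$ have density proportional to $e^{4tX}$. A uniform envelope bounds $H(Y_S|Z)$ under $\mathbb P'$ as well. By (4) and (7),

$$\ln\mathbb Ee^{4tX}=4t\,\mathbb E'X-\mathrm{KL}(\mathbb P'\|\mathbb P)\le2t^2+\Psi(t).$$

Inequality (6) and Markov's inequality give the first claim.

For the second, use $G_d(s)\le d\ln(es/d)$ for $s\ge2d$. If $t^2\ge d$, then

$$\Psi(t)\le\int_0^1d\ln\frac{2et^2}{w^2\ell d}\,dw=d\ln\frac{2e^3t^2}{\ell d},$$

and $2e^3/\ell<58$. □

*Proof of Corollary 5.* For the first claim, Jensen's inequality replaces $P$ by an independent sample of size $2m$. The bound (12), which uses only that the points are *iid*, then applies.

For the second, let $B_j=(1+s_j)/2$ and $\pi_j=1/2$, and let $2Y-1$ be a maximizing element of $A$. Lemma 7 with $L=0$ gives $\mathbb E\max_a\sum_js_ja_j\le2\sqrt n\,J(G_d)$. Now use (11). □

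## B Optimality Proof

In both constructions the rating is a deterministic function of the item, so $\epsilon_i(f)$ is a difference of two independent sample means. For finite $F$, the vector $(\epsilon_i(f)/\sigma)_{f\in F}$ converges in law, as $m,\hat m\to\infty$, to a centered Gaussian vector with covariances $\mathrm{Cov}(f,f')$. Second moments are bounded, so the expected maximum converges too. It is therefore enough to bound Gaussian maxima from below.

*Proof of Theorem 3(a).* The construction is a product of random energy models (Derrida, 1981). The assumptions give $G(0)=0$, $G'(0+)\le\ell$ and $G'(\infty)=0$. So the measure $\mu=-dG'/\ell$ on $(0,\infty)$ has mass at most 1, and

$$G(s)=\ell\int\min\{s,y\}\,\mu(dy),\qquad J(G)=\sqrt{\ell/2}\int\sqrt y\,\mu(dy).$$

Round $y$ down to a finite grid and discard any mass at zero. For a sufficiently fine and long grid, this gives atoms $y_b>0$ with masses $w_b>0$ such that

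$$\ell\sum_bw_b\min\{s,y_b\}\le G(s),\qquad\sqrt{\ell/2}\sum_bw_b\sqrt{y_b}>cJ(G).$$

Put $R_b=\lfloor rw_by_b\rfloor$. An item belongs to block $b$ with probability $w_b$, and then carries $2^{R_b}$ independent fair bits. With the remaining probability it belongs to no block. Its rating encodes its block and its bits. A feature selects one bit position in each block and returns that bit, or returns 0 if the item is in no block.

If $k_b$ of $k$ points fall in block $b$, then $\ln\Pi\le\ell\sum_b\min\{k_b,R_b\}$. By Jensen's inequality,

$$\mathbb E\ln\Pi\le\ell\sum_bw_b\min\{k,ry_b\}\le G^{(r)}(k),$$

so $G^{(r)}$ is an average envelope.

Subtract from every feature the function equal to $1/2$ on the blocks and 0 elsewhere. This leaves the expected maximum unchanged, because the deviation of a fixed function has mean zero. Each feature is now a sum of centered bits, one per block, each vanishing off its block. These centered bits are uncorrelated, and those of block $b$ have variance $w_b/4$.

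The expected maximum of $2^R$ independent standard normals is $(1+o(1))\sqrt{2\ell R}$. Hence, as $r\to\infty$, the expected Gaussian maximum is

$$(1+o(1))\sum_b\frac{\sqrt{w_b}}2\sqrt{2\ell R_b}=(1+o(1))\sqrt{r\ell/2}\sum_bw_b\sqrt{y_b}.$$

For large $r$ this exceeds $c\sqrt r\,J(G)=cJ(G^{(r)})$. □

*Proof of Theorem 3(b).* Let the rating be uniform on $\{1,\dots,K\}$. Let $F$ consist of the indicators of unions of at most $k=\lfloor d/2\rfloor$ intervals, a class of VC dimension at most $2k$.

As $K\to\infty$ through powers of two, the expected Gaussian maximum tends to the expected largest total increment of a Brownian bridge over at most $k$ disjoint intervals of $[0,1]$. Replacing the bridge $W_s-sW_1$ by the Brownian motion $W$ changes this by at most $\mathbb E|W_1|<1$.

The intervals are chosen using the alternating extrema of Neveu and Pitman (1989). Fix $\eta\in(0,1)$ and put $\gamma^2=(1-\eta)/(2k)$. Divide time into consecutive phases. An odd phase ends when $W$ has risen $\gamma$ above its minimum during that phase. An even phase ends when $W$ has fallen $\gamma$ below its maximum during that phase.

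By the strong Markov property and Lévy's reflection theorem, the durations are *iid* with mean $\gamma^2$. In an even phase, the maximum exceeds the starting value by an amount with mean $\gamma$, because the increment over the whole phase has mean zero.

Take the interval from the minimum of each odd phase to the maximum of the next even phase. These intervals are disjoint, and their increments are *iid* with mean $2\gamma$. By Brownian scaling and the law of large numbers, with probability tending to one as $k\to\infty$, the first $2k$ phases end before time 1 and the first $k$ increments sum to at least

$$(1-\eta)\,2k\gamma=(1-\eta)^{3/2}\sqrt{2k}.$$

The largest total increment is always nonnegative, and $\eta$ is arbitrary. Its expectation is therefore at least $(1-o(1))\sqrt d$. □
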